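\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{On the exact Gauss-Markov representation of first passage laws for a process with independent stochastic drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the first passage time $\tau$, through a constant threshold, of the solution of a linear stochastic differential equation with bounded coefficients and a stochastic drift $z$ independent of the noise. If $\E\int_0^T|z|^pdt<\infty$ for some $p>2$, the law of $\tau$ on $[0,T]$ is exactly the first passage law of an Ornstein-Uhlenbeck type process with a deterministic input $f$. This input is unique and integrable away from $t=0$, and it is integrable up to $t=0$ under an exponential moment condition. For $p=2$ it need not exist. For $p>2$ we also prove that $f(t)\le\E[z(\tau)\mid\tau=t]$ for almost every $t$. This is a convexity property of the inverse first passage problem. As an application, we consider a finite recurrent network of leaky integrate-and-fire neurons with independent noises, bounded interactions and a refractory period. The spike train of any one neuron has the same law as that of an isolated neuron whose input depends only on time and on its own past spikes.
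\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec.1}

Linear stochastic differential equations with a random input are a basic model for systems that integrate a signal until a threshold is reached. We consider
\begin{equation}\label{sde}
dX(t)=[a(t)X(t)+z(t)]dt+\sigma dW(t),\qquad X(0)=x_0,
\end{equation}
where $a$ is bounded and the process $z$ is independent of the Brownian motion $W$. Let $\tau$ be the first time at which $X$ reaches a level $x_*>x_0$. In neuronal modeling $X$ is the membrane potential, $z$ is the current received from other neurons and $\tau$ is the firing time.

When $z$ is deterministic, $X$ is a Gauss-Markov (GM) process and the law of $\tau$ is governed by Volterra integral equations (\cite{BNR}, \cite{Fortet}, \cite{Peskir}). This structure is lost when $z$ is random. For this reason Ascione, D'Onofrio, Kostal and Pirozzi \cite{ADKP} looked for the best approximation of $X$ in the class $OU(a,\sigma,x_0)$ of solutions of \eqref{sde} with a deterministic input $f\in L^1(0,T)$. Their motivation was to use the passage time of the approximating process in place of $\tau$. Their theorems concern pathwise costs on a fixed time interval, and problems involving passage times are left there to future work.

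Here we compare the passage times directly, and we find that no error has to be made. Suppose for instance that $\E\int_0^T|z|^pdt<\infty$ for some $p>2$. Then exactly one deterministic input $f$ reproduces the law of $\tau$ on $[0,T]$. It is integrable on every $[s,T]$ with $s>0$, and on $[0,T]$ if $z$ has a suitable exponential moment near $t=0$. The condition on $p$ is sharp. Moreover
\begin{equation}\label{STA}
f(t)\le \E[z(\tau)\mid \tau=t]\qquad\text{for almost every }t\in(0,T).
\end{equation}

In the neuronal context the right-hand side of \eqref{STA} is the spike-triggered average of the input at lag zero. The left-hand side depends on $z$ only through the law of $\tau$. Thus, for given $a,\sigma,x_0,x_*$, the firing time distribution yields a lower bound for the spike-triggered average of every admissible input that could have produced it. When $z$ takes two bounded values, \eqref{STA} says that the map
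\[
\text{first passage density } g\ \longmapsto\ g(t)f(t)
\]
satisfies the convexity inequality at almost every $t$. This map is nonlinear and nonlocal, and it has no closed form. Even the special case ``$z\le0$ implies $f\le0$'' does not follow from a comparison of paths, which leads from ordered inputs to ordered laws and not backwards. In fact the mirror statement ``$z\ge0$ implies $f\ge0$'' is false, and \eqref{STA} can fail when $z$ depends on $W$.

The closest earlier work concerns the inverse first passage problem. Every law on $(0,\infty]$ is the passage law of a Brownian motion through a unique semicontinuous barrier (\cite{Anulova}, \cite{CCCS}, \cite{EJ}), and we start from this fact. An input, however, is essentially the \emph{derivative} of the barrier. The barrier is known to be continuous when the density is bounded away from zero (\cite{CCCS}, \cite{EJ}). Under further hypotheses it is of class $C^\alpha$ where the survival function is of class $C^{\alpha+1/2}$ \cite{CCS}. Our assumptions do not provide such smoothness. Barriers and equivalent neuronal inputs are computed numerically in \cite{LSZ} and \cite{ZS}, and a random starting point is used to match a given law in \cite{JKV}. Barriers also solve certain optimal stopping problems with a prescribed law \cite{BEES}; that is an extremal property for expected payoffs, whereas \eqref{STA} is a pointwise bound on a slope. We are not aware of an earlier inequality of this kind. Finally, Gy\"ongy's theorem \cite{Gyongy} replaces a random drift by a function of time and state, which in general destroys the Gaussian structure.

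Our proof rests on a joint concavity property of density-quantile functions, which is preserved both by the heat flow and by killing. The single-crossing argument behind it is classical (\cite{Karlin}, \cite{LT}). So is the use of schemes that alternate diffusion and killing in order to propagate an ordering (\cite{DFPS}, \cite{EJ}, \cite{KK}).

The paper is organized in the following way:
\begin{itemize}
\item Section \ref{Sec.2} reduces the problem to a Brownian motion and recalls the inverse first passage theorem;
\item Section \ref{Sec.3} contains the main result and its proof;
\item Section \ref{Sec.4} gives examples and shows that the assumptions cannot be dropped;
\item Section \ref{Sec.5} treats a neuron in a recurrent network;
\item Section \ref{Sec.6} collects some final comments.
\end{itemize}

\section{The linear equation and the inverse first passage problem}\label{Sec.2}

\subsection{The linear equation}
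Fix $T<\infty$, $a\in L^\infty(0,T)$, $\sigma>0$ and $x_*>x_0$. Let $z$ be a measurable process with paths in $L^1(0,T)$, independent of $W$. With $A(t)=\int_0^ta(s)ds$, the solution of \eqref{sde} is $X=Y+Z$, where
\[
Y(t)=e^{A(t)}\Big(x_0+\sigma\int_0^te^{-A(s)}dW(s)\Big),\qquad Z(t)=e^{A(t)}\int_0^te^{-A(s)}z(s)ds .
\]
For a continuous function $F$ on $(0,T]$ let $X^F=Y+F$, which is a GM process. With $\inf\emptyset=\infty$, put
\[
\tau=\inf\{t\in(0,T]:X(t)\ge x_*\},\qquad \tau^F=\inf\{t\in(0,T]:X^F(t)\ge x_*\}.
\]
If $F$ is absolutely continuous on every $[s,T]$ with $s>0$, then on these intervals
\[
dX^F(t)=[a(t)X^F(t)+f(t)]dt+\sigma dW(t),\qquad f=F'-aF .
\]
We call $f$ the \emph{input} of $X^F$. The class $OU(a,\sigma,x_0)$ of \cite{ADKP} consists of the processes $X^F$ with $F$ in $\cA=\{F\in AC([0,T]):F(0)=0\}$.

\subsection{Reduction to a Brownian motion}
Let $d=x_*-x_0$ and $\rho(t)=\sigma^2\int_0^te^{-2A(s)}ds$. The map $\rho$ is bi-Lipschitz. Define $B$, $\xi$ and $b$ by
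\begin{align*}
B(\rho(t))&=d-\sigma\int_0^te^{-A(s)}dW(s),\\
\xi(\rho(t))&=x_*+e^{-A(t)}(Z(t)-x_*),\qquad b(\rho(t))=x_*+e^{-A(t)}(F(t)-x_*).
\end{align*}
Then $B$ is a Brownian motion started at $d$, independent of $\xi$, and $\xi(0)=0$. We have
\begin{equation}\label{dist}
x_*-X=e^{A}\,(B-\xi)\circ\rho,\qquad x_*-X^F=e^{A}\,(B-b)\circ\rho,
\end{equation}
and, when $X^F$ has an input,
\begin{equation}\label{slopes}
\xi'\circ\rho=\sigma^{-2}e^{A}(z+ax_*),\qquad b'\circ\rho=\sigma^{-2}e^{A}(f+ax_*).
\end{equation}
When we work with $B$ we write again $T$ for $\rho(T)$. For a function $\eta$ we set $\tau_\eta=\inf\{t\in(0,T]:B(t)\le\eta(t)\}$. Thus $\tau$ and $\tau^F$ correspond to $\tau_\xi$ and $\tau_b$.

The law of a variable \emph{on} an event is not normalized: its mass is the probability of the event. We write $\varphi_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$, and $h_y(t)=\varphi_t'(-y)=yt^{-1}\varphi_t(y)$ for the passage density through a level at distance $y>0$. Convolution in space is denoted by $*$ and convolution in time by $\star$. The densities $h_y$ form an approximate identity as $y\downarrow0$.

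Let $\cH=\{\eta\in AC([0,T]):\eta(0)=0,\ \eta'\in L^2(0,T)\}$. For $\eta\in\cH$ the laws of $B-\eta$ and $B$ are equivalent, by the Cameron-Martin theorem. Hence $\tau_\eta$ has no atoms in $[0,T]$, $\bP(\tau_\eta>T)>0$, and for each $t$
\begin{equation}\label{cross}
\min_{[0,t]}(B-\eta)<0\quad\text{almost surely on }\{\tau_\eta\le t\}.
\end{equation}
The law of $B(t)-\eta(t)$ on $\{\tau_\eta>t\}$ has a density $u_\eta(t,y)\le\varphi_t(0)$. It is positive and continuous for $t,y>0$, since $u_\eta(t,x-\eta(t))$ is a positive solution of the heat equation for $x>\eta(t)$. We put $P_\eta(t,y)=\int_0^yu_\eta(t,x)dx$.

\subsection{The inverse first passage problem}
We use the following result in the form given by Ekstr\"om and Janson \cite[Theorems 2.3, 2.5 and 2.6]{EJ}, after a reflection. See also \cite{Anulova} and \cite{CCCS}.

\begin{thm}\label{thmEJ}
Let $G:[0,T]\to(0,1]$ be non-increasing and right-continuous, with $G(0)=1$. There is a unique upper semicontinuous $b:(0,T]\to[-\infty,\infty)$ such that $\bP(\tau_b>t)=G(t)$ on $[0,T]$. For $t>0$, the function $U_G(t,x)=\bP(\tau_b>t,B(t)>x)$ satisfies $b(t)=\sup\{x:U_G(t,x)=G(t)\}$ and
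\[
U_G(t,x)=\inf_\gamma\E\big[G(t-\gamma)1_{\{\gamma<t\}}+1_{\{\gamma=t,\ x+W(t)\le d\}}\big],
\]
where $\gamma$ runs over the stopping times of $W$ with values in $[0,t]$.
\end{thm}

In particular, for two such functions $G$ and $\widetilde G$,
\begin{equation}\label{stab}
|U_G(t,x)-U_{\widetilde G}(t,x)|\le\sup_{[0,T]}|G-\widetilde G|.
\end{equation}

\section{Existence and extremality of the exact representation}\label{Sec.3}

\subsection{The main result}
We shall use the following assumptions:
\begin{itemize}
\item[A1] $\E\int_0^Tz(t)^2dt<\infty$;
\item[A2] There is $p>2$ such that, with positive probability, the negative part $z^-$ belongs to $L^p(0,T)$;
\item[A3] There are $t_0>0$ and $\lambda>(x_*-x_0)/\sigma^2$ such that $\E\exp(\lambda\|z\|_{L^\infty(0,t_0)})<\infty$.
\end{itemize}
Assumptions A1 and A2 hold if $\E\int_0^T|z|^pdt<\infty$ for some $p>2$. Assumption A2 is automatic if the paths of $z$ are bounded below. Assumption A3 is used only at the initial time.

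\begin{thm}\label{thmmain}
Let $z$ be independent of $W$ and satisfy A1 and A2. Then $\tau$ has an almost everywhere positive density on $(0,T)$, and the following statements hold.
\begin{itemize}
\item[(i)] There is a unique continuous $F:(0,T]\to\R$ such that $\tau^F$ and $\tau$ have the same law. It is absolutely continuous on $[s,T]$ for every $s>0$.
\item[(ii)] The input $f=F'-aF$ satisfies $f(t)\le\E[z(\tau)\mid\tau=t]$ for almost every $t\in(0,T)$.
\item[(iii)] For every $t\in(0,T]$, the law of $X^F(t)$ given $\tau^F>t$ is the image of the law of $X(t)$ given $\tau>t$ under a non-decreasing $1$-Lipschitz map of $(-\infty,x_*]$ that fixes $x_*$.
\item[(iv)] If A3 also holds, then $F\in\cA$. Hence $f\in L^1(0,T)$ and $X^F\in OU(a,\sigma,x_0)$.
\end{itemize}
\end{thm}

Equality holds in (ii) when $z$ is deterministic. By (iii), conditionally on no passage, the GM process is stochastically closer to the threshold than $X$ and is less dispersed.

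By \eqref{slopes}, Assumptions A1 and A2 hold with $\xi'$ in place of $z$. In particular $\xi\in\cH$ almost surely. Until the end of the proof we put
\[
D=B-\xi,\qquad G(t)=\bP(\tau_\xi>t),
\]
and $b$ is the barrier that Theorem \ref{thmEJ} associates with the positive continuous function $G$. The plan is as follows:
\begin{itemize}
\item In Subsection \ref{Sec.3.2} we introduce a relation between a measure and a random measure that is preserved by diffusion and killing;
\item In Subsection \ref{Sec.3.3} we deduce an upper bound for the increments of $b$;
\item In Subsection \ref{Sec.3.4} we study deterministic boundaries. The upper bounds obtained there grow at most quadratically in $\|\eta'\|_{L^2}$, so they can be averaged under A1;
\item In Subsections \ref{Sec.3.5} and \ref{Sec.3.6} we prove (i)--(iii) and (iv), respectively.
\end{itemize}

\subsection{A concavity property preserved by diffusion and killing}\label{Sec.3.2}
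For a finite measure $\mu$ on $\R$ let $|\mu|$ be its mass and $P_\mu(x)=\mu((-\infty,x])$. Its quantile function is $q_\mu(\alpha)=\inf\{x:P_\mu(x)\ge\alpha\}$, $0<\alpha<|\mu|$.

Let $\cM$ be the set of measures with $|\mu|\le1$ whose density $u_\mu$ is positive and continuous on an interval $(c,\infty)$, with $-\infty\le c<\infty$, and is zero elsewhere. The \emph{profile} of $\mu\in\cM$ is
\[
I_\mu(\alpha)=u_\mu(q_\mu(\alpha))\quad(0<\alpha<|\mu|),\qquad I_\mu(0)=I_\mu(|\mu|)=0 .
\]
Thus $u_\mu=I_\mu\circ P_\mu$ and $q_\mu'=1/I_\mu$. The profile of a Gaussian law is concave, because $I_\mu'=(\log u_\mu)'\circ q_\mu$ is decreasing; compare \cite{Bobkov}.

\begin{defn}
Let $\mu\in\cM$, and let $\nu$ be a random element of $\cM$ with mean measure $\bar\nu=\E\nu$. We write $\mu\succeq\nu$ if $|\mu|=\E|\nu|$ and
\[
I_\mu(\E\alpha)\ge\E I_\nu(\alpha)
\]
for every random variable $\alpha$ with $0\le\alpha\le|\nu|$.
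\end{defn}

\begin{lem}\label{lemdom}
Let $\mu\succeq\nu$.
\begin{itemize}
\item[(a)] We have $\E u_\nu(x)\le I_\mu(P_{\bar\nu}(x))$ for all $x$, and $q_{\bar\nu}-q_\mu$ is non-decreasing.
\item[(b)] The relation is preserved if $\mu$ is translated by a constant and $\nu$ by a random variable.
\item[(c)] If $P_\mu(0)=P_{\bar\nu}(0)$, it is preserved if $\mu$ and $\nu$ are restricted to $(0,\infty)$.
\item[(d)] For every $r>0$, $\mu*\varphi_r\succeq\nu*\varphi_r$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The choice $\alpha=P_\nu(x)$ gives the first claim. On the interval where it is positive, $P_{\bar\nu}$ is an absolutely continuous increasing bijection onto $(0,|\mu|)$. On this interval $q_\mu\circ P_{\bar\nu}$ is locally absolutely continuous, with derivative $\E u_\nu/I_\mu(P_{\bar\nu})\le1$. So $x-q_\mu(P_{\bar\nu}(x))$ is non-decreasing, and we put $x=q_{\bar\nu}(\alpha)$.

(b) Translations do not change profiles.

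(c) Let $\gamma=P_\nu(0)$ and denote the restrictions by $\mu'$ and $\nu'$. Let $0\le\alpha\le|\nu'|$. If $\E\alpha=0$ there is nothing to prove. Otherwise
\[
I_{\mu'}(\E\alpha)=I_\mu(\E[\gamma+\alpha])\ge\E I_\nu(\gamma+\alpha)\ge\E I_{\nu'}(\alpha).
\]

(d) The profiles of the convolved measures are continuous up to the endpoints. By Fatou's lemma it is enough to consider $0<\alpha<|\nu|$. By (b) we may translate $\nu$ and $\mu$ so that $q_{\nu*\varphi_r}(\alpha)=0$ and $q_{\mu*\varphi_r}(\E\alpha)=0$. Then $H=P_\mu-P_{\bar\nu}$ satisfies
\begin{equation}\label{Hzero}
\int_\R H(y)\varphi_r(y)dy=0 .
\end{equation}
There are no $y_1<y_2$ with $H(y_1)>0>H(y_2)$. Indeed, we could then choose
\[
P_{\bar\nu}(y_1)<\alpha_1<P_\mu(y_1)\le P_\mu(y_2)<\alpha_2<P_{\bar\nu}(y_2).
\]
The function $q_{\bar\nu}-q_\mu$ would be positive at $\alpha_1$ and negative at $\alpha_2$, which contradicts (a) for the translated measures. In view of \eqref{Hzero}, there is therefore $y_0\in\R$ such that $(y-y_0)H(y)\ge0$ for all $y$. Hence
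\[
I_{\mu*\varphi_r}(\E\alpha)-\E I_{\nu*\varphi_r}(\alpha)=(H*\varphi_r)'(0)=\frac1r\int_\R(y-y_0)H(y)\varphi_r(y)dy\ge0. \qedhere
\]
\end{proof}

\subsection{A one-sided estimate for the barrier}\label{Sec.3.3}
For $t\in(0,T]$, let $\bar q_t$ be the quantile function of the law of $D(t)$ on $\{\tau_\xi>t\}$. It is a continuous increasing bijection from $(0,G(t))$ onto $(0,\infty)$. Let $\omega_t$ be the law of $B(t)$ on $\{\tau_b>t\}$, and let $Q_t$ be its quantile function. By Theorem \ref{thmEJ}, $Q_t(0+)=b(t)$. Since $G$ is continuous, $t\mapsto\omega_t$ is weakly continuous.

For $0<\eps<G(T)$ define
\[
m_\eps(t)=\frac1\eps\,\E\big[\xi'(t);\ \tau_\xi>t,\ D(t)\le\bar q_t(\eps)\big].
\]
This is the mean slope seen by the mass $\eps$ that is closest to the boundary. For a measure $\mu$ with $|\mu|>\eps$ and a finite first moment, put
\begin{equation}\label{Lambda}
\Lambda_\eps(\mu)=\int_0^\eps q_\mu(\alpha)d\alpha=\max_{x\in\R}\Big\{\eps x-\int(x-y)^+\mu(dy)\Big\}.
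\end{equation}
The maximum is attained at $x=q_\mu(\eps)$. Also, $\Lambda_\eps(\mu)$ is the least value of $\int y\,\mu'(dy)$ over the measures $\mu'\le\mu$ of mass $\eps$.

\begin{prop}\label{propone}
The barrier $b$ is finite on $(0,T]$. With $q_t=Q_t-b(t)$, the function $\bar q_t-q_t$ is non-negative and non-decreasing. For $0<s<t\le T$ and $0<\eps<G(T)$,
\begin{equation}\label{onesided}
b(t)-b(s)\le\bar q_t(\eps)+\int_s^tm_\eps(r)dr .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: discrete monitoring.} Let $\delta=T/n$ and $t_k=k\delta$. Put
\[
\tau^n=\min\{t_k:1\le k\le n,\ D(t_k)\le0\},\qquad G^n(t)=\bP(\tau^n>t)\ge G(t).
\]
Since $0<G^n(t_k)<G^n(t_{k-1})$, we can choose real numbers $b_1,\dots,b_n$ recursively so that $\hat\tau^n=\min\{t_k:B(t_k)\le b_k\}$ has the law of $\tau^n$.

Let $\mu_k^-$ and $\mu_k^+$ be the laws of $B(t_k)-b_k$ on $\{\hat\tau^n\ge t_k\}$ and on $\{\hat\tau^n>t_k\}$. Let $\nu_k^-$ and $\nu_k^+$ be the conditional laws, given $\xi$, of $D(t_k)$ on $\{\tau^n\ge t_k\}$ and on $\{\tau^n>t_k\}$. The measures $\mu_k^+,\nu_k^+$ are the restrictions of $\mu_k^-,\nu_k^-$ to $(0,\infty)$. The mean mass removed is $\gamma_k=\bP(\tau^n=t_k)$ in both cases. Since $B$ and $\xi$ are independent, $\mu_k^-$ and $\nu_k^-$ are translates of $\mu_{k-1}^+*\varphi_\delta$ and $\nu_{k-1}^+*\varphi_\delta$.

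Both $\mu_1^-$ and $\nu_1^-$ are translates of the same Gaussian law, so $\mu_1^-\succeq\nu_1^-$ by Jensen's inequality. Lemma \ref{lemdom} and induction give $\mu_k^\pm\succeq\nu_k^\pm$ for all $k$. The quantile functions of $\mu_k^+$ and $\bar\nu_k^+$ both start from $0$. Hence, by Lemma \ref{lemdom}(a),
\begin{equation}\label{qorder}
0\le q_{\mu_k^+}\le q_{\bar\nu_k^+}.
\end{equation}

\emph{Step 2: the discrete inequality.} Let $\Gamma_k=\Lambda_\eps(\bar\nu_k^+)-\Lambda_\eps(\mu_k^+)$. By \eqref{qorder},
\[
0\le\Gamma_k\le\eps\,q_{\bar\nu_k^+}(\eps).
\]
We follow this gap through diffusion, translation and killing, for $k\ge2$.

By \eqref{Lambda} and the heat equation, $r\mapsto\Lambda_\eps(\mu*\varphi_r)$ is continuous at $r=0$. For $r>0$ its derivative is $-\frac12$ times the density of $\mu*\varphi_r$ at its $\eps$-quantile. By Lemma \ref{lemdom}(d) and (a), this density is at least as large for $\mu_{k-1}^+$ as for $\bar\nu_{k-1}^+$. Therefore
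\begin{equation}\label{gap1}
\Gamma_{k-1}\le\Lambda_\eps(\bar\nu_{k-1}^+*\varphi_\delta)-\Lambda_\eps(\mu_{k-1}^+*\varphi_\delta).
\end{equation}
The event $E_k=\{\tau^n\ge t_k,\ D(t_k)\le q_{\bar\nu_k^-}(\eps)\}$ has probability $\eps$, and $\bar\nu_{k-1}^+*\varphi_\delta$ is the law of $B(t_k)-\xi(t_{k-1})$ on $\{\tau^n\ge t_k\}$. So
\begin{align}
\Lambda_\eps(\bar\nu_{k-1}^+*\varphi_\delta)&\le\E[B(t_k)-\xi(t_{k-1});E_k]\notag\\
&=\Lambda_\eps(\bar\nu_k^-)+\E[\xi(t_k)-\xi(t_{k-1});E_k],\label{gap2}\\
\Lambda_\eps(\mu_{k-1}^+*\varphi_\delta)&=\Lambda_\eps(\mu_k^-)+\eps(b_k-b_{k-1}).\label{gap3}
\end{align}
Finally $q_{\bar\nu_k^-}-q_{\mu_k^-}$ is non-decreasing, so
\begin{equation}\label{gap4}
\Lambda_\eps(\bar\nu_k^-)-\Lambda_\eps(\mu_k^-)\le\int_{\gamma_k}^{\gamma_k+\eps}(q_{\bar\nu_k^-}-q_{\mu_k^-})d\alpha=\Gamma_k .
\end{equation}
Together, \eqref{gap1}--\eqref{gap4} give
\[
\eps(b_k-b_{k-1})\le\Gamma_k-\Gamma_{k-1}+\E[\xi(t_k)-\xi(t_{k-1});E_k].
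\]
Summing, we obtain for $1\le j\le k\le n$
\begin{equation}\label{discr}
b_k-b_j\le q_{\bar\nu_k^+}(\eps)+\frac1\eps\int_{t_j}^{t_k}\E[\xi'(r);E_{\lceil r/\delta\rceil}]dr .
\end{equation}

\emph{Step 3: the limit.} Fix $t\in(0,T]$, put $k=\lceil t/\delta\rceil$ and let $n\to\infty$. By \eqref{cross}, the indicators of $\{\tau^n>t\}$, $\{\tau^n\ge t_k\}$ and $\{\tau^n>t_k\}$ converge almost surely to that of $\{\tau_\xi>t\}$. Hence $q_{\bar\nu_k^\pm}\to\bar q_t$ pointwise, and the indicator of $E_k$ converges almost surely to that of $\{\tau_\xi>t,\ D(t)\le\bar q_t(\eps)\}$. Also $G^n\to G$, and the convergence is uniform because the functions are monotone and $G$ is continuous.

The barrier of $G^n$ equals $b_i$ at $t_i$ and $-\infty$ elsewhere. By \eqref{stab} and the weak continuity of $\omega_t$, the law of $B(t_k)$ on $\{\hat\tau^n>t_k\}$ converges weakly to $\omega_t$. Thus $b_k+q_{\mu_k^+}(\alpha)\to Q_t(\alpha)$ at every continuity point $\alpha$ of $Q_t$. By \eqref{qorder},
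\[
Q_t(\alpha)-\bar q_t(\alpha)\le\liminf_n b_k\le\limsup_n b_k\le Q_t(\alpha).
\]
The first inequality shows that $\liminf_n b_k>-\infty$. Letting $\alpha\downarrow0$, we see that $b(t)$ is finite and $b_k\to b(t)$.

It follows that $q_{\mu_k^+}\to q_t$ on a dense set. So $\bar q_t-q_t$ is non-negative and non-decreasing on this set, and then everywhere by left-continuity. Dominated convergence in \eqref{discr} gives \eqref{onesided}.
\end{proof}

The increments of $q_t$ lie between $0$ and those of $\bar q_t$, so $Q_t$ is continuous. Consequently $t\mapsto Q_t(\eps)$ is continuous on $(0,T]$ for each $\eps<G(T)$.

\subsection{Estimates for a deterministic boundary}\label{Sec.3.4}
In this subsection $s\in(0,T)$ is fixed, $\eta\in\cH$, and $\|\cdot\|$ is the norm of $L^2(0,T)$. Constants denoted by $C$ depend only on $s$ and $T$.

Sobolev regularity of $u_\eta$ for boundaries of this kind is standard; see for instance \cite{NS}. The usual energy estimate grows exponentially in $\|\eta'\|^2$. An entropy in place of the energy gives a linear bound.

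\begin{lem}\label{lemN}
The time $\tau_\eta$ has a density $g_\eta$ on $(0,T)$, and $P_\eta(t,y)/y^2\to g_\eta(t)$ as $y\downarrow0$ for almost every $t$. The function $N_\eta(t)=\sup_{y>0}P_\eta(t,y)/y^2$ satisfies
\[
\|N_\eta\|_{L^2(s,T)}\le C(1+\|\eta'\|).
\]
\end{lem}

\begin{proof}
Suppose first that $\eta$ is smooth. Then $u=u_\eta$ is smooth on $(0,T]\times[0,\infty)$, decays rapidly in $y$ with its derivatives, and
\[
u_t=\tfrac12u_{yy}+\eta'u_y,\qquad u(t,0)=0,\qquad g_\eta(t)=\tfrac12u_y(t,0).
\]
For $t\ge s/2$ we have $u\le\kappa:=(\pi s)^{-1/2}$. Put $v=u_y$ and $v^*(t)=\sup_yv(t,y)$, so that $N_\eta\le v^*/2$. Since $\frac d{dt}\int u^2dy=-\int v^2dy$, there is $s_0\in[s/2,s]$ with $\int v(s_0,y)^2dy\le2\kappa/s$.

We have $v_t=\partial_y(\frac12v_y+\eta'v)$, and $\frac12v_y+\eta'v=u_t$ vanishes at $y=0$. Hence, for $\Phi\in C^2$ with $\Phi(0)=\Phi'(0)=0$,
\begin{align}
\frac d{dt}\int_0^\infty\Phi(v)dy&=-\int_0^\infty\Phi''(v)v_y\big(\tfrac12v_y+\eta'v\big)dy\label{ent1}\\
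&=-\frac12\int_0^\infty\Phi''(v)v_y^2dy+\eta'(t)\int_0^{v(t,0)}x\Phi''(x)dx.\label{ent2}
\end{align}
Choose $\Phi''(x)=1/(1+|x|)$. Then $0\le\Phi(x)\le x^2/2$, and the last term of \eqref{ent2} is at most $|\eta'|v^*$.

If $v^*(t)>1$, let $y_1$ be a maximum point of $v(t,\cdot)$ and let $y_2$ be the first point after $y_1$ at which $v=1$. By the Cauchy-Schwarz inequality,
\[
(v^*-1)^2\le\int_{y_1}^{y_2}\frac{v_y^2}{1+v}dy\int_{y_1}^{y_2}2v\,dy\le2\kappa\int_0^\infty\Phi''(v)v_y^2dy .
\]
Integrating \eqref{ent2} over $[s_0,T]$, we get
\[
\frac1{4\kappa}\int_{s_0}^T\big((v^*-1)^+\big)^2dt\le\frac\kappa s+\|\eta'\|\,\|v^*\|_{L^2(s_0,T)}.
\]
This yields $\|v^*\|_{L^2(s,T)}\le C(1+\|\eta'\|)$.

The choice $\Phi(x)=x^2$ in \eqref{ent1} gives $\frac d{dt}\int v^2\le-\frac12\int v_y^2+2(\eta')^2\int v^2$. By Gronwall's lemma, the norm of $u$ in $L^2(s,T;H^2(0,\infty))$ is bounded in terms of $s$, $T$ and $\|\eta'\|$.

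For a general $\eta$ take smooth $\eta_n\in\cH$ with $\|\eta_n'-\eta'\|\to0$. By \eqref{cross}, $1_{\{\tau_{\eta_n}>t\}}\to1_{\{\tau_\eta>t\}}$ almost surely for each $t$. So $u_{\eta_n}\to u_\eta$ as distributions, and hence weakly in $L^2(s,T;H^2(0,\infty))$. On this space the traces $u(\cdot,0)$ and $u_y(\cdot,0)$ are bounded linear maps into $L^2(s,T)$, and $u\mapsto\|\sup_yu_y\|_{L^2(s,T)}$ is convex and continuous. Therefore the bound on $v^*$, the condition $u(t,0)=0$ and the identity $\bP(t_1<\tau_\eta\le t_2)=\frac12\int_{t_1}^{t_2}u_y(t,0)dt$ pass to the limit. Finally $u_\eta(t,\cdot)\in C^1([0,\infty))$ for almost every $t$, and $s$ is arbitrary.
\end{proof}

The next lemma is a form of the parabolic boundary point lemma.

\begin{lem}\label{lemHopf}
If $(\eta')^-\in L^p(0,T)$ for some $p>2$, there is $c_\eta>0$ such that $P_\eta(t,y)\ge c_\eta y^2$ for $t\in[s,T]$ and $0<y\le1$.
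\end{lem}

\begin{proof}
The Markov property and time reversal of the Brownian bridge give, for $0<\theta<t$,
\begin{equation}\label{reverse}
u_\eta(t,y)=\E\Big[u_\eta(t-\theta,\widetilde D(\theta));\ \min_{[0,\theta]}\widetilde D>0\Big],
\end{equation}
where $\widetilde D(r)=y+W(r)+\eta(t)-\eta(t-r)$. Take $\theta=s/2$, and let $\mathsf R$ be a three-dimensional Bessel process started at $y$. It is the Doob transform, by the function $x\mapsto x$, of Brownian motion killed at $0$ (see \cite{RY}). With the Cameron-Martin formula this gives
\[
\frac{u_\eta(t,y)}y=\E\Big[\frac{u_\eta(t-\theta,\mathsf R(\theta))}{\mathsf R(\theta)}\,e^{L}\Big],\qquad L=\int_0^\theta\eta'(t-r)d\mathsf R(r)-\frac12\int_{t-\theta}^t(\eta')^2dr .
\]
Now $\mathsf R$ is a Brownian motion plus $\int dr/\mathsf R$, and
\[
\E[1/\mathsf R(r)]=y^{-1}\bP\big(\min_{[0,r]}W>-y\big)\le r^{-1/2}.
\]
Hence
\[
\E L^-\le\|\eta'\|+\tfrac12\|\eta'\|^2+\int_0^\theta(\eta')^-(t-r)\,r^{-1/2}dr .
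\]
By H\"older's inequality this is bounded uniformly in $t$ and $y$.

The probability of $E=\{1\le\mathsf R(\theta)\le2\}$ is bounded below for $y\le1$, and $u_\eta$ is bounded below on $[s/2,T]\times[1,2]$. Jensen's inequality gives $\E[e^L;E]\ge\bP(E)\exp(-\E L^-/\bP(E))$. So $u_\eta(t,y)/y$ is bounded below, and we integrate in $y$.
\end{proof}

For $g\in L^1(0,T)$ consider the Abel transform $\cK g(t)=\int_0^tg(r)\varphi_{t-r}(0)dr$. It belongs to $L^1(0,T)$.

\begin{lem}\label{lemAbel}
We have $\cK g_\eta\in W^{1,1}(s,T)$ and $\|(\cK g_\eta)'\|_{L^1(s,T)}\le C(1+\|\eta'\|^2)$.
\end{lem}

\begin{proof}
Write $g=g_\eta$ and $\Delta=\eta(t)-\eta(r)$. Let $M(t)=\sup_{r\ne t}|\Delta|/|t-r|$. By the Hardy-Littlewood inequality, $\|M\|\le C\|\eta'\|$.

We first check that two classical Volterra equations (\cite{Fortet}, \cite{Peskir}) hold almost everywhere for $\eta\in\cH$. By the strong Markov property, for $y>0$,
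\begin{equation}\label{master}
\varphi_t(\eta(t)-y-d)=\int_0^tg(r)\varphi_{t-r}(\Delta-y)dr .
\end{equation}
Both sides are smooth in $y>0$. For almost every $t$, $\cK g(t)$ and $M(t)$ are finite, and $g\star h_y(t)\to g(t)$ along a fixed sequence $y\downarrow0$. Moreover
\[
|\varphi'_{t-r}(\Delta-y)-h_y(t-r)|\le|\Delta|\sup|\varphi_{t-r}''|\le M(t)\varphi_{t-r}(0).
\]
By dominated convergence in \eqref{master} and in its $y$-derivative,
\begin{align}
\varphi_t(\eta(t)-d)&=\int_0^tg(r)\varphi_{t-r}(\Delta)dr,\label{V1}\\
\varphi'_t(\eta(t)-d)&=g(t)+\int_0^tg(r)\varphi'_{t-r}(\Delta)dr.\label{V2}
\end{align}
Since $\Delta^2\le(t-r)\|\eta'\|^2$, Equation \eqref{V1} shows that $\cK g\in L^\infty(s,T)$. It also gives
\begin{equation}\label{Kg}
\cK g(t)=\varphi_t(\eta(t)-d)+\int_0^tg(r)k(r,t)dr,\qquad k(r,t)=\varphi_{t-r}(0)-\varphi_{t-r}(\Delta).
\end{equation}
If $M(r)<\infty$, then $k(r,t)\to0$ as $t\downarrow r$. For $t>r$ we have $\partial_tk=k_1-\eta'(t)\varphi'_{t-r}(\Delta)$, where $k_1=\frac12[\varphi''_{t-r}(0)-\varphi''_{t-r}(\Delta)]$ satisfies
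\[
|k_1|\le C(t-r)^{-3/2}\min\{1,M(r)^2(t-r)\}.
\]
The integral of $|k_1|$ over $t\in[r\vee s,T]$ is at most $CM(r)$, and it is at most $C$ if $r\le s/2$. By Lemma \ref{lemN} on $[s/2,T]$,
\begin{equation}\label{k1}
\int_s^T\!\!\int_0^tg(r)|k_1|\,dr\,dt\le C+C\int_{s/2}^Tg(r)M(r)dr\le C(1+\|\eta'\|^2).
\end{equation}
Also $|\eta'(t)|\int_0^tg(r)|\varphi'_{t-r}(\Delta)|dr\le|\eta'(t)|M(t)\cK g(t)$, which is integrable on $[s,T]$. By Fubini's theorem, the right-hand side of \eqref{Kg} is absolutely continuous on $[s,T]$ and can be differentiated under the integral sign. Using \eqref{V2}, we find
\[
(\cK g)'(t)=\eta'(t)g(t)+\tfrac12\varphi_t''(\eta(t)-d)+\int_0^tg(r)k_1\,dr .
\]
The bound follows from Lemma \ref{lemN} and \eqref{k1}.
\end{proof}

\subsection{Absolute continuity of the barrier}\label{Sec.3.5}
We return to the random boundary $\xi$ and fix $s\in(0,T)$. From now on constants may also depend on the law of $\xi$.

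The common density of $\tau_\xi$ and $\tau_b$ is $g=\E g_\xi$. By A2 and Lemma \ref{lemHopf} there is $c>0$ such that
\begin{equation}\label{nondeg}
\E P_\xi(t,y)\ge cy^2,\qquad t\in[s,T],\quad 0<y\le1,
\end{equation}
and $g\ge c$ almost everywhere on $[s,T]$. So, for $\eps<\min\{c,G(T)\}$,
\begin{equation}\label{qsmall}
0\le q_t(\eps)\le\bar q_t(\eps)\le y_\eps:=\sqrt{\eps/c},\qquad t\in[s,T].
\end{equation}
Define
\[
m(t)=\frac{\E[\xi'(t)g_\xi(t)]}{g(t)}=\E[\xi'(\tau_\xi)\mid\tau_\xi=t].
\]

\begin{lem}\label{lemup}
We have $m\in L^1(s,T)$, and $b(t_2)-b(t_1)\le\int_{t_1}^{t_2}m(t)dt$ for $s\le t_1<t_2\le T$.
\end{lem}

\begin{proof}
By independence, $m_\eps(t)=\E[\xi'(t)P_\xi(t,y)]/\E P_\xi(t,y)$ with $y=\bar q_t(\eps)$. By \eqref{nondeg},
\[
|m_\eps(t)|\le c^{-1}\E[|\xi'(t)|N_\xi(t)].
\]
The right-hand side is integrable on $[s,T]$, by Lemma \ref{lemN} and A1. Lemma \ref{lemN} and dominated convergence give $m_\eps\to m$ almost everywhere and in $L^1(s,T)$. Now let $\eps\downarrow0$ in \eqref{onesided}.
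\end{proof}

Thus $b$ has bounded variation on every $[s,T]$. It has at most countably many discontinuities in $(0,T]$, so $B(\tau_b)=b(\tau_b)$ almost surely on $\{\tau_b\le T\}$. It remains to exclude a decreasing singular part. We do this with a lower bound that involves only $\cK g$, which is linear in $g$.

\begin{lem}\label{lemlow}
We have $\cK g\in W^{1,1}(s,T)$, and for $s\le t_1<t_2\le T$
\[
b(t_2)-b(t_1)\ge-C\int_{t_1}^{t_2}\big(1+|(\cK g)'(t)|\big)dt .
\]
\end{lem}

\begin{proof}
Since $\cK g=\E\,\cK g_\xi$, the first claim follows from Lemma \ref{lemAbel}, A1 and Fubini's theorem. It holds for every $s>0$.

\emph{Step 1: the motion of the lowest mass $\eps$.} Put
\[
u(t,x)=\varphi_t(x-d)-\int_0^tg(r)\varphi_{t-r}(x-b(r))dr .
\]
By the strong Markov property, $u(t,\cdot)$ is a density of $\omega_t$. If $\cK g(t)<\infty$, it is continuous. Hence for almost every $t$ it vanishes on $(-\infty,b(t)]$ and lies between $0$ and $\varphi_t(0)$.

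Let $\Psi(t,x)=\int(x-y)^+\omega_t(dy)$. The strong Markov property and the formula $\E(x-W(t))^+=x^++\frac12\int_0^t\varphi_r(x)dr$ give
\[
\Psi(t,x)=(x-d)^++\int_0^t\big[\tfrac12u(r,x)-g(r)(x-b(r))^+\big]dr .
\]
By \eqref{Lambda}, for $t<t'$,
\[
\Lambda_\eps(\omega_{t'})-\Lambda_\eps(\omega_t)\ge\Psi(t,Q_t(\eps))-\Psi(t',Q_t(\eps)).
\]
Sum this over a partition of $[t_1,t_2]$ and let the mesh tend to $0$. Since $t\mapsto Q_t(\eps)$ is continuous and $b$ is bounded on $[s,T]$, dominated convergence gives
\begin{equation}\label{motion}
\Lambda_\eps(\omega_{t_2})-\Lambda_\eps(\omega_{t_1})\ge\int_{t_1}^{t_2}\Big[g(t)q_t(\eps)-\tfrac12u\big(t,b(t)+q_t(\eps)\big)\Big]dt .
\end{equation}

\emph{Step 2: comparison with a flat boundary.} For $y\ge0$ let $w(t,y)=\int_0^tg(r)\varphi_{t-r}(y)dr$. The function
\[
x\mapsto2\varphi_r(x)-\varphi_r(x+y)-\varphi_r(x-y)=\frac1\pi\int_\R(1-\cos\theta y)\cos(\theta x)e^{-r\theta^2/2}d\theta
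\]
is largest at $x=0$. Therefore, for almost every $t\in[s,T]$ and all $y\ge0$,
\begin{align}
u(t,b(t)+y)&=u(t,b(t)+y)+u(t,b(t)-y)-2u(t,b(t))\notag\\
&\le Cy^2+2[w(t,0)-w(t,y)].\label{flat}
\end{align}

For $y>0$ the function $w$ is smooth, and
\[
w_{yy}=2w_t,\qquad w_y(\cdot,y)=-g\star h_y,\qquad w(\cdot,y)=(\cK g)\star h_y .
\]
With a smooth cutoff write $\cK g=K_1+K_2$, where $K_1\in W^{1,1}(0,T)$ vanishes near $0$ and $K_2\in L^1(0,T)$ vanishes after $s/2$. Then $w_t(\cdot,y)=K_1'\star h_y+K_2\star h_y'$. On $[s,T]$ the second term is $O(y)$ uniformly. Hence $w_t(\cdot,y)$ is bounded in $L^1(s,T)$ for $0<y\le1$, and
\begin{equation}\label{wconv}
w_t(\cdot,y)\to(\cK g)'\quad\text{in }L^1(s,T)\text{ as }y\downarrow0 .
\end{equation}
In particular, for almost every $t\in[s,T]$, $w_{yy}(t,\cdot)$ is integrable on $(0,1)$ and $w_y(t,0+)=-g(t)$. Taylor's formula gives
\[
w(t,0)-w(t,y)=g(t)y-2\int_0^y(y-x)w_t(t,x)dx .
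\]
Together with \eqref{flat}, this shows that for $0\le y\le1$
\begin{equation}\label{key}
g(t)y-\tfrac12u(t,b(t)+y)\ge-Cy^2-2y\int_0^y|w_t(t,x)|dx .
\end{equation}

\emph{Step 3: conclusion.} The right-hand side of \eqref{key} is non-increasing in $y$, and $\eps=cy_\eps^2$. So \eqref{qsmall} and \eqref{motion} yield
\[
\frac{\Lambda_\eps(\omega_{t_2})-\Lambda_\eps(\omega_{t_1})}\eps\ge-\frac1c\int_{t_1}^{t_2}\Big[C+\frac2{y_\eps}\int_0^{y_\eps}|w_t(t,x)|dx\Big]dt .
\]
As $\eps\downarrow0$ the left-hand side tends to $b(t_2)-b(t_1)$. On the right-hand side we use \eqref{wconv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}, (i)--(iii)]
We have seen that $g>0$ almost everywhere. By Lemmas \ref{lemup} and \ref{lemlow}, $b$ is absolutely continuous on every $[s,T]$, and $b'\le m$ almost everywhere. The corresponding function $F$ satisfies (i), and it is unique by Theorem \ref{thmEJ}. By \eqref{slopes}, the inequality $b'\le m$ is (ii).

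By Proposition \ref{propone}, $q_t\circ\bar q_t^{\,-1}$ is non-decreasing and $1$-Lipschitz, and it tends to $0$ at $0$. It maps the law of $D(t)$ on $\{\tau_\xi>t\}$ to the law of $B(t)-b(t)$ on $\{\tau_b>t\}$. By \eqref{dist}, this gives (iii).
\end{proof}

\subsection{Behaviour at the initial time}\label{Sec.3.6}

\begin{proof}[Proof of Theorem \ref{thmmain}, (iv)]
By A3 and \eqref{slopes} there are $t_1>0$ and $\lambda'>d$ such that $K=\|\xi'\|_{L^\infty(0,t_1)}$ satisfies $\E e^{\lambda'K}<\infty$. Let $t\le t_1$. On $[0,t]$ the path $\xi$ lies between the lines of slopes $\pm K$ through $(t,\xi(t))$. The Brownian bridge from $(0,d)$ to $(t,\xi(t)+y)$ stays above the line of slope $\pm K$ with probability
\[
1-\exp\big(-2y(d-\xi(t)\pm Kt)^+/t\big).
\]
Multiplying by $\varphi_t(\xi(t)+y-d)$, we get two-sided bounds for $u_\xi(t,y)$. Letting $y\downarrow0$ and using $|\xi(t)|\le Kt$, we find
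\[
\Big(1-\frac{2Kt}d\Big)^+e^{-Kd-K^2t/2}\le\frac{g_\xi(t)}{h_d(t)}\le\Big(1+\frac{2Kt}d\Big)e^{Kd}.
\]
After taking expectations, $C^{-1}h_d\le g\le Ch_d$ and $|m|\le C$ almost everywhere near $0$. In particular
\begin{equation}\label{smalltime}
\lim_{t\downarrow0}t\log\bP(\tau_b\le t)=-d^2/2 .
\end{equation}
Also $b(t)-Ct$ is non-increasing near $0$, so $\beta=b(0+)$ exists in $(-\infty,\infty]$.

If $\beta>0$, the bound $\bP(\tau_b\le t)\ge\bP(B(t)\le b(t))$ contradicts \eqref{smalltime}. If $\beta<0$, so does the bound $\bP(\tau_b\le t)\le\bP(\min_{[0,t]}B\le\beta/2)$, valid for small $t$. Hence $\beta=0$. Since $b'\le C$ near $0$ and $\int_s^Tb'dt$ stays bounded as $s\downarrow0$, we get $b'\in L^1(0,T)$. Thus $F\in\cA$.
\end{proof}

\subsection{Convexity and costs at the passage time}

\begin{cor}\label{corconv}
Let $g_0$ and $g_1$ be the first passage densities of the processes of $OU(a,\sigma,x_0)$ with inputs $f_0,f_1\in L^\infty(0,T)$, and let $0<\vartheta<1$. Then $g_\vartheta=(1-\vartheta)g_0+\vartheta g_1$ is the first passage density of a unique process of $OU(a,\sigma,x_0)$. Its input satisfies
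\[
g_\vartheta f_\vartheta\le(1-\vartheta)g_0f_0+\vartheta g_1f_1\qquad\text{almost everywhere}.
\]
In particular $f_\vartheta\le\max\{f_0,f_1\}$ almost everywhere.
\end{cor}

\begin{proof}
Apply Theorem \ref{thmmain} to the drift that equals $f_1$ with probability $\vartheta$ and $f_0$ otherwise.
\end{proof}

\begin{cor}\label{corcost}
Under A1 and A2, let $F$ and $f$ be as in Theorem \ref{thmmain}. If $z\le\bar f$ for a deterministic function $\bar f$, then $f\le\bar f$ almost everywhere. If $J(t,x)\ge0$ is measurable, and is convex and non-decreasing in $x$, then
\[
\E[J(\tau^F,f(\tau^F));\tau^F\le T]\le\E[J(\tau,z(\tau));\tau\le T].
\]
\end{cor}

\begin{proof}
Both claims follow from (ii). For the second we use the conditional Jensen inequality and the equality of the laws of $\tau$ and $\tau^F$.
\end{proof}

\section{Examples}\label{Sec.4}

\subsection{The classical drifts}
Consider the drifts treated in \cite{ADKP}. The single shot, the Poisson process, the Brownian motion and the Ornstein-Uhlenbeck process satisfy A1--A3, because $\sup_{[0,T]}|z|$ has all exponential moments. The same is true for a shot noise whose response function, amplitudes and number of shots are bounded. In all these cases a unique process of $OU(a,\sigma,x_0)$ has exactly the first passage law of $X$.

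A compound Poisson drift with square integrable jumps satisfies A1 and A2. So does a shot noise with a bounded response function, whose number of shots and amplitudes are independent and square integrable. Statements (i)--(iii) apply to them.

In the rest of this section $a=0$ and $\sigma=1$, so that $\xi=Z$ and $b=F$.

\subsection{An exponential variable as drift}
Let $z(t)\equiv\zeta$, where $\zeta$ is exponential with rate $\lambda_0<d$. Then
\[
\bP(\tau\le t)\ge\bP(\zeta t\ge d-\lambda_0)\,\bP(W(t)\ge\lambda_0),
\]
and hence
\[
\liminf_{t\downarrow0}t\log\bP(\tau\le t)\ge-\frac{d^2}2+\frac{(d-\lambda_0)^2}2 .
\]
Every $F\in\cA$ satisfies \eqref{smalltime}. So (iv) fails, and the constant in A3 cannot be lowered.

\subsection{A drift that depends on the noise}
Let $z(t)=\min\{1,(x_*-X(t))^+\}$, so that $z(\tau)=0$. Suppose that (i) and (ii) hold. Then $F$ is non-increasing. Since $z$ is bounded, \eqref{smalltime} holds, and $F(0+)=0$ as in Subsection \ref{Sec.3.6}. So $F\le0$, and $\bP(\tau\le T)\le\bP(\max_{[0,T]}W\ge d)$. This is false, because $z$ is strictly positive before $\tau$. Independence is therefore needed, even for bounded drifts.

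\subsection{Drifts with too few moments}

\begin{prop}\label{propsharp}
Let $d=1$ and $T=2$. In each of the following classes there is a drift $z$, independent of $W$ and vanishing near $t=0$, such that no continuous $F$ with bounded variation on $[1,2]$ reproduces the law of $\tau$:
\begin{itemize}
\item[(a)] $z\ge0$ has bounded paths, and $\E\int_0^2z^pdt<\infty$ for all $1\le p<2$;
\item[(b)] $\E\int_0^2z^2dt<\infty$.
\end{itemize}
\end{prop}

Thus the exponent in A1 cannot be lowered and A2 cannot be removed. The condition $\E\int_0^T|z|^pdt<\infty$ guarantees (i) exactly when $p>2$. For non-negative drifts it does so exactly when $p\ge2$. We need two lemmas.

\begin{lem}\label{lemosc}
Let $k\ge4$, $J=(t-\ell/2,t+\ell/2]\subset(0,T]$ and $r=\ell/k^2$. If $b$ is continuous and its oscillation on $J$ is at most $\sqrt r$, then, with an absolute constant $C$,
\[
\bP(t<\tau_b\le t+r)\le Ck^{-1/4}\,\bP(\tau_b\in J)+e^{-k^{3/2}/16}.
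\]
\end{lem}

\begin{proof}
Let $\delta=\ell k^{-3/2}$ and $E=\{\tau_b>t-\delta,\ B(t-\delta)\le b(t)+\sqrt\ell\}$. Outside $E$, a passage in $(t,t+r]$ requires $B$ to fall by $\sqrt\ell/2$ from $B(t-\delta)$ within time $2\delta$. This has probability at most $e^{-k^{3/2}/16}$.

A passage in $(t,t+r]$ also requires
\[
0<B(t)-b(t)\le\sqrt r+\max_{0\le\theta\le r}\big(B(t)-B(t+\theta)\big).
\]
Given the past at time $t-\delta$, this has probability at most $2\sqrt r\,\varphi_\delta(0)\le k^{-1/4}$. Finally, on $E$, an increment $B(t+\ell/2)-B(t-\delta)\le-2\sqrt\ell$ forces $\tau_b\in J$. Hence $\bP(E)\le C\,\bP(\tau_b\in J)$.
\end{proof}

\begin{lem}\label{lemdip}
There is a non-positive $\eta_0\in\cH$, zero near $0$ and constant on $[1,2]$, such that $\bP(1<\tau_{\eta_0}\le1+\theta)\le C\theta|\log\theta|^{-4}$ for $0<\theta\le1/2$.
\end{lem}

\begin{proof}
Let $\theta_0=1/e$. Put $\psi(\theta)=\sqrt\theta\,|\log\theta|^{-2/3}$ on $[0,\theta_0]$ and $\psi=\psi(\theta_0)$ afterwards. Then $\psi$ is non-decreasing and $\psi'\in L^2$. Let $\eta_0(t)=\psi((1-t)^+)-\psi(1)$.

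For small $y>0$ put
\[
\varsigma=\inf\{\theta:y+W(\theta)\le\psi(\theta)\},\qquad S(\theta)=\E[y+W(\theta);\varsigma>\theta].
\]
By \eqref{reverse}, $u_{\eta_0}(1,y)\le\bP(\varsigma>\theta_0)\le S(\theta_0)/\psi(\theta_0)$. By optional stopping, $S\le y$ and
\[
S(\theta)-S(\theta')\ge\psi(\theta)\,\bP(\theta<\varsigma\le\theta'),\qquad\theta<\theta' .
\]
Let $L=|\log y|^{1/10}$ and $y^2\le\theta\le\theta_0/(2L^2)$. With $\mathsf R$ as in Lemma \ref{lemHopf}, the paths with $y+W(\theta)>L\sqrt\theta$ contribute to $S(\theta)$ at most
\[
y\,\bP(\mathsf R(\theta)>L\sqrt\theta)\le\eps_y:=Cye^{-L^2/4}.
\]
The other surviving paths have probability at least $(S(\theta)-\eps_y)^+/(L\sqrt\theta)$. Each of them reaches $0$ before time $2L^2\theta$ with conditional probability bounded below by a positive constant. Therefore
\[
(S(2L^2\theta)-\eps_y)^+\le\Big(1-\frac c{L|\log y|^{2/3}}\Big)(S(\theta)-\eps_y)^+ .
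\]
Starting from $\theta=y^2$, we can iterate at least $|\log y|/\log(2L^2)$ times. Since $\frac13-\frac1{10}>\frac15$, we get $S(\theta_0)\le Cy\exp(-c|\log y|^{1/5})$. Hence $u_{\eta_0}(1,y)\le Cy|\log y|^{-4}$ for small $y$. To conclude, use
\[
\bP(1<\tau_{\eta_0}\le1+\theta)\le\int_0^\infty u_{\eta_0}(1,y)e^{-y^2/2\theta}dy
\]
and split the integral at $y=\theta^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propsharp}]
In case (a) let $\eta_0=0$ and $\pi_k=2^{-k}$. In case (b) take $\eta_0$ from Lemma \ref{lemdip} and $\pi_k=2^{-k}k^{-4}$. Choose $H$ so large that $\bP(B(t)>\eta_0(1)+H)\le1/20$ for $1\le t\le2$.

For $k\ge4$ divide $I_k=(1+2^{-k},1+2^{1-k}]$ into $2^k$ cells of length $\ell=4^{-k}$, and put $r=\ell/k^2$. The \emph{step} of a cell with midpoint $t$ is $(t,t+r]$. Let $\zeta_k$ start from $0$, increase linearly by $H2^{-k}$ on each step in $I_k$, and be constant elsewhere. Put $\eta_k=\eta_0+\zeta_k$. Let $\xi=\eta_k$ with probability $\pi_k$, and $\xi=\eta_0$ with the remaining probability. Since
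\[
\int_0^2|\zeta_k'|^pdt=H(Hk^22^k)^{p-1},
\]
the drift $z=\xi'$ has the stated moments.

We first locate $\tau_{\eta_k}$. Since $\bP(\min_{[0,2]}B>0)>1/2$, we have $\bP(\tau_{\eta_k}\in I_k)\ge0.45$. The density of $B(t)$ is at most $(2\pi)^{-1/2}$ for $t\ge1$. So a subinterval of $I_k$ of length $\theta$, on which $\eta_k$ increases by $h$, carries probability at most $(2\pi)^{-1/2}(h+\sqrt{2\theta/\pi})$.

The $2^k+1$ flat pieces of $I_k$ therefore carry at most $(1+2^{-k})/\pi<0.35$. The steps carry at least $1/10$ in total, and each carries at most $(H+1)2^{-k}$. With $c_0=1/(20(H+1))$, at least $c_02^k$ steps carry at least $2^{-k}/20$ each.

For $4\le j<k$, $\eta_j$ coincides with $\eta_0$ up to the end of $I_k$. Hence
\[
\bP(\tau_\xi\in I_k)\le\bP(\tau_{\eta_0}\in I_k)+\sum_{j\ge k}\pi_j\le C\pi_k .
\]
By Markov's inequality, at least $c_02^{k-1}$ cells $J$ satisfy both
\[
\bP(\tau_\xi\in\text{step of }J)\ge\pi_k2^{-k}/20\qquad\text{and}\qquad\bP(\tau_\xi\in J)\le(2C/c_0)\,\pi_k2^{-k}.
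\]
Now suppose that $b=F$ is continuous and that $\tau_b$ has the law of $\tau_\xi$. We have $e^{-k^{3/2}/16}=o(\pi_k2^{-k})$. So, for large $k$, Lemma \ref{lemosc} shows that $b$ oscillates by more than $\sqrt r=2^{-k}/k$ on each of these cells. The variation of $b$ on $I_k$ is then at least $c_0/(2k)$, and the sum over $k$ diverges.
\end{proof}

\begin{rmk}
In case (a), keep only the indices $k\le k_1$. Then $z$ is bounded and non-negative, so Theorem \ref{thmmain} gives $F\in\cA$. By the proof above, the variation of $F$ tends to infinity with $k_1$. On the other hand $\bP(B(2)>F(2))\ge\bP(\tau>2)\ge7/16$, so $F(2)$ stays bounded above. For large $k_1$ the input $f$ is therefore negative on a set of positive measure. Upper bounds on $z$ pass to $f$, but lower bounds need not.
\end{rmk}

\section{A neuron embedded in a recurrent network}\label{Sec.5}

The neuronal model of \cite{ADKP} is a feed-forward layer whose first spikes drive one neuron. We allow repeated spikes and arbitrary feedback. Consider leaky integrate-and-fire neurons $i=0,\dots,M$ with
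\begin{align*}
dV_i&=(-\theta_iV_i+z_i(t))dt+\sigma_idW_i,\qquad V_i(0)=v_r,\\
z_i(t)&=\mu_i+\sum_{j=0}^M\beta_{ij}\sum_{n:\,\cT_{j,n}<t}R_{ij}(t-\cT_{j,n}).
\end{align*}
Here $\cT_{j,n}$ is the $n$-th time at which $V_j$ reaches the threshold $v_{th}>v_r$. After each such spike, $V_j$ is held at $v_r$ for a refractory period $t_r>0$. The $W_i$ are independent Brownian motions and $\sigma_i>0$. The response functions $R_{ij}$ are bounded and measurable. The weights $\beta_{ij}$ are bounded random variables, independent of the Brownian motions.

Each neuron fires at most $1+T/t_r$ times in $[0,T]$. So the system can be constructed from spike to spike, and the $z_i$ are bounded by a constant. Write $\cT_n=\cT_{0,n}$.

\begin{thm}\label{thmnet}
For this network there are measurable functions $f_n(t;t_1,\dots,t_n)$, $n\ge0$, integrable in $t$, with the following property. Consider an isolated neuron with the parameters $\theta_0,\sigma_0,v_r,v_{th},t_r$, which receives the input $f_n(t;t_1,\dots,t_n)$ while its past spikes are $t_1,\dots,t_n$. Its spike train on $[0,T]$ has the same law as that of neuron $0$. Moreover, almost surely on $\{\cT_{n+1}\le T\}$,
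\[
f_n(\cT_{n+1};\cT_1,\dots,\cT_n)\le\E[z_0(\cT_{n+1})\mid\cT_1,\dots,\cT_{n+1}].
\]
\end{thm}

\begin{proof}
Let $s_0=0$ and $s_n=\cT_n+t_r$ for $n\ge1$, and work on $\{s_n<T\}$. Let $z^{(n)}$ be the input that neuron $0$ would receive if all its spikes after the $n$-th were suppressed. It is a bounded measurable function of the weights, of $W_1,\dots,W_M$ and of $\cT_1,\dots,\cT_n$. It coincides with $z_0$ up to and including time $\cT_{n+1}$.

Enlarge the filtration of $W_0$ at time $0$ by the weights and by the whole paths of $W_1,\dots,W_M$. Then $W_0$ is still a Brownian motion and $s_n$ is a stopping time. By the strong Markov property, $W_0(s_n+\cdot)-W_0(s_n)$ is independent of $(z^{(n)},\cT_1,\dots,\cT_n)$. So, conditionally on $\cT_1,\dots,\cT_n$, the time $\cT_{n+1}$ is the first passage time for an equation of the form \eqref{sde} on $[s_n,T]$, with a bounded drift independent of the noise.

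Theorem \ref{thmmain}, applied to a regular conditional law, gives an integrable input $f_n$ that reproduces the conditional law of $\cT_{n+1}$ and satisfies the inequality. By Step 3 of the proof of Proposition \ref{propone}, its barrier is a pointwise limit of discrete barriers, which are measurable functions of this conditional law. Hence $f_n$ can be chosen jointly measurable, through upper limits of difference quotients. We set $f_n=0$ on the exceptional null set of histories. By induction on $n$, the two spike trains have the same law.
\end{proof}

Integrate-and-fire neurons with a current that depends on their own spike history are used as statistical models for single recorded cells; see for instance \cite{PPS}. Theorem \ref{thmnet} shows that, if this dependence is left unrestricted, such a model accounts exactly for the unobserved part of the network. If all connections to neuron $0$ are inhibitory, that is $\beta_{0j}R_{0j}\le0$, then $f_n\le\mu_0$ almost everywhere.

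\section{Concluding remarks}\label{Sec.6}

Under A1--A3, an independent stochastic drift produces no first passage law beyond those of the class $OU(a,\sigma,x_0)$. Under A1 and A2 alone the same is true with an input that is integrable away from the initial time. In both cases the equivalent input is bounded by the spike-triggered average of the true one. Section \ref{Sec.4} shows that the moment exponent and the constant in A3 are sharp, and that independence is needed.

The representation concerns one threshold at a time, and $F$ is obtained from the law of $\tau$. It is not an explicit formula in the moments of $z$, as the mean square approximant $\E[Z(t)]$ of \cite{ADKP} is. We have not addressed the minimization of pathwise costs up to a random horizon, which is proposed there. We have also not determined the cases of equality in \eqref{STA}; we expect that equality on all of $(0,T)$ forces $z$ to be deterministic.

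\end{document}
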